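# Lower bounds in the tail zone of the convolution structure density model: the $\mathbb L_1$-radius and linear estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the convolution structure density model of Lepski and Willer the target $f$ may change sign, and it is assumed to satisfy $\|f\|_1\le R$. We study $\mathbb L_p$-risks over anisotropic Nikol'skii classes in the tail zone, for pure deconvolution with moderately ill-posed noise whose characteristic function satisfies a derivative condition. We find the minimax rate uniformly in $R\in[1,\infty]$, with no logarithmic gap. The known lower bound improves by a power of $R$, until it either saturates at a slower rate or enters a new inconsistency zone. For $1<p<2$ and integrability indices $r_j\ge p$, we also find the exact rate of linear estimators over probability densities. It is polynomially slower than the minimax rate, as Lepski and Willer predicted, and no data-driven choice of a single localized kernel improves it. Finally, for $r_j=p\le2$ and $R=\infty$, we show that kernel estimators are rate-optimal for every noise with nonvanishing characteristic function. That rate depends on the phase of the characteristic function.

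*Keywords:* $\mathbb L_p$-risk; deconvolution; linear estimators; minimax rates; Nikol'skii spaces; tail zone

## 1. Introduction

When a density is estimated on the whole space, the hardest targets may be those of small height and large support. The set of parameters for which this happens is called the tail zone. In deconvolution, two masses limit how far such a target can spread: its own mass and that of the observed density. This paper separates their effects.

**Convolution structure density model.** Let $g$ belong to the set $\mathfrak P$ of probability densities on $\mathbb R^d$, and let $\alpha\in[0,1]$. Both are known. We observe i.i.d. vectors $Z_1,\dots,Z_n$ with density
$$\mathfrak p_f=(1-\alpha)f+\alpha[f\star g],\qquad f\in\mathbb F_g(R)=\{f:\ \|f\|_1\le R,\ \mathfrak p_f\in\mathfrak P\}.$$
Lepski and Willer [11] introduced this model for a fixed $R>1$. We allow any $R\in[1,\infty]$. At one end, $\mathbb F_g(1)=\mathfrak P$ gives ordinary deconvolution. At the other, $f$ need not be integrable.

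If $\alpha<1$ and $1-\alpha+\alpha\check g$ has no zero, where $\check g$ is the Fourier transform of $g$, then Wiener's lemma bounds $\|f\|_1$ automatically. Our main interest is therefore $\alpha=1$.

**The minimax framework.** For $1<p<\infty$ put $q=p/(p-1)$ and
$$\mathcal R_p^{(n)}[\hat f;\Sigma]=\sup_{f\in\Sigma}\big(\mathbb E_f\|\hat f-f\|_p^p\big)^{1/p},\qquad \phi_n(\Sigma)=\inf_{\hat f}\mathcal R_p^{(n)}[\hat f;\Sigma].$$
We address two questions raised by [11].

The first concerns the radius, which does not appear in the rates of [11]. Theorem 1 determines how much the tail-zone lower bound can be raised when $R$ is taken into account.

The second comes from Section 4.2 of [11]. For $\alpha=1$ and $r_j=p<2$, the risk bound obtained there for a kernel estimator exceeds the minimax lower bound. The authors conjecture that the lower bound is the sharp one and that linear estimators are not minimax. The latter claim requires a lower bound for all linear estimators. Theorem 2 provides it, also for kernels chosen from the data.

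Theorem 3 links the two questions. For $r_j=p\le 2$, under a mild condition on the noise, the linear risk over densities has the same order as the minimax risk with $R=\infty$.

**Overview of the existing results.** The classical deconvolution rates go back to [5]; see [2] for anisotropic classes and $p=2$. With direct observations, widely spread densities were used for lower bounds in [1, 8], and the tail zone was described in [9, 7].

For deconvolution, the tail-zone lower bound is due to [11]. The adaptive estimator of [12] attains it up to logarithmic factors, for fixed $R$ and under a boundedness condition. Rebelles [16] studied global selection among kernel estimators and noted that his bound does not reach that of [11] when $p<2$.

Linear estimators are known to fail when smoothness is measured in a weaker norm than the loss, that is, when $r<p$ [14, 3, 6]. The failure proved here occurs for $r_j\ge p$ and $p<2$, where linear estimators are rate-optimal under direct observations.

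Several ideas below are borrowed. Identifying a linear risk with the minimax risk over a larger class is in the spirit of [4]. Our upper bound combines minimum distance estimation, as in [14], with the choice of one bandwidth for each level of the error, as in [10, 7]. The lower bound of Theorem 1 perturbs a Cauchy-type density, as in [11].

Section 2 fixes the notation, and Section 3 states the results. Section 4 proves the upper bounds, and Sections 5 and 6 prove the lower bounds. Two analytic lemmas are proved in the Appendix.

## 2. Definitions and assumptions

**Anisotropic Nikol'skii classes.** Fix $\vec\beta\in(0,\infty)^d$, $\vec r\in[1,\infty]^d$ and $\vec L\in(1,\infty)^d$, and put $k_j=\lfloor\beta_j\rfloor+1$. Let $\Delta^k_{u,j}$ be the $k$th difference with step $u$ in the $j$th variable. The class $\mathbb N(\vec L)=\mathbb N_{\vec r,d}(\vec\beta,\vec L)$ consists of the functions $f$ with
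$$\|f\|_{r_j}\le L_j,\qquad \|\Delta_{u,j}^{k_j}f\|_{r_j}\le L_j|u|^{\beta_j},\qquad u\in\mathbb R,\ j=1,\dots,d.$$
It is stable under convolution with probability measures. Set
$$\Sigma_R=\mathbb N(\vec L)\cap\mathbb F_g(R)\cap\mathbb L_p(\mathbb R^d).$$
The letters $c,C$ denote positive constants that may depend on $p$, the class parameters and the noise. They never depend on $n$, $R$ or a bandwidth.

**Assumption on the density $g$.** Write $\check F(\xi)=\int e^{-i\xi\cdot x}F(x)\,dx$, and call the support of $\check F$ the spectrum of $F$. For $J\subset\{1,\dots,d\}$ put $\mathfrak D^J=\prod_{j\in J}\partial/\partial\xi_j$.

**Assumption 1.** For some $\vec\mu\in(0,\infty)^d$ we have $|\check g(\xi)|\asymp\prod_j(1+|\xi_j|)^{-\mu_j}$ on $\mathbb R^d$. Moreover, all the derivatives $\mathfrak D^J\check g$ exist, are continuous and satisfy
$$|\mathfrak D^J\check g(\xi)|\le C|\check g(\xi)|\prod_{j\in J}(1+|\xi_j|)^{-1}.\tag{2.1}$$

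Products of Laplace or gamma densities satisfy this assumption. Condition (2.1) is stronger than the corresponding derivative condition in [11]. Proposition 1 shows that the weaker condition would not suffice.

**Kernel estimators.** For $h\in(0,\infty)^d$ put $V_h=\prod_jh_j$ and $h^{\mu}=\prod_jh_j^{\mu_j}$. Let $\mathcal K$ be an even Schwartz function with $1_{[-1,1]}\le\check{\mathcal K}\le1_{[-2,2]}$. Define
$$K_h(x)=V_h^{-1}\prod_j\mathcal K(x_j/h_j),\qquad \check M_h=\frac{\check K_h}{1-\alpha+\alpha\check g},\qquad \hat f_h=\frac1n\sum_{i=1}^nM_h(\cdot-Z_i).$$
The denominator will never vanish. Hence $M_h\in\mathbb L_1\cap\mathbb L_\infty$ by Wiener's lemma, and $\mathbb E_f\hat f_h=M_h\star\mathfrak p_f=K_h\star f$.

**Two families of estimators.** An estimator is *linear* if $\hat f=\sum_iH_i(Z_i)$ for some measurable maps $H_i:\mathbb R^d\to\mathbb L_p$. Translation invariance is not required.

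An estimator is of *convolution type* if $\hat f=n^{-1}\sum_i\hat M(\cdot-Z_i)$, where $\hat M$ depends arbitrarily on the data and takes values in a nonrandom set $\mathbb M_n\subset\mathbb L_p$ such that
$$\lim_{\rho\to\infty}\ \sup_{M\in\mathbb M_n\setminus\{0\}}\frac{\|M1_{\{|x|_\infty>\rho\}}\|_p}{\|M\|_p}=0.\tag{2.2}$$
No uniformity in $n$ is required, and every finite-dimensional space satisfies (2.2). This family therefore contains every rule selecting one bandwidth from a finite grid. It also contains every data-driven linear combination, with scalar weights, of finitely many kernel estimators.

We write $\phi_n^{\rm lin}$ and $\phi_n^{\rm conv}$ for the minimax risks within these two families.

## 3. Main results

Put
$$\frac1\beta=\sum_j\frac{2\mu_j+1}{\beta_j},\quad \frac1\omega=\sum_j\frac{2\mu_j+1}{\beta_jr_j},\quad a=\sum_j\frac{\mu_j}{\beta_j},\quad b=\sum_j\frac{\mu_j}{\beta_jr_j},$$
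$$\bar s=\frac{2+1/\beta}{1+1/\omega},\qquad \underline s=\min\Big\{\frac{1+a}{1+b},\,r_1,\dots,r_d\Big\}.$$
The tail zone of [11] is exactly $p<\bar s$. We have $1\le\underline s<\bar s$, because
$$\underline s\,(1+1/\omega)=\underline s\,(1+2b)+\sum_j\frac{\underline s}{\beta_jr_j}<2(1+a)+\sum_j\frac1{\beta_j}=2+\frac1\beta .$$

**Dependence on the radius.** For $1\le u<\bar s$ define
$$\varrho(u)=\frac{1-u/p}{(1+1/\omega)(\bar s-u)},\qquad \zeta=\frac{\bar s-p}{p(\bar s-1)}.$$
Then $\varrho(1)=(1-1/p)/(1-1/\omega+1/\beta)$ is the exponent found in [11].

**Theorem 1.** *Let $\alpha=1$, let Assumption 1 hold, and let $1<p<\bar s$. There is $n_0$ such that the following holds for all $n\ge n_0$ and all $R\in[1,\infty]$.*

*(i) If $p>\underline s$, then*
$$\phi_n(\Sigma_R)\asymp\min\big\{R^{\zeta}n^{-\varrho(1)},\ n^{-\varrho(\underline s)}\big\}.$$

*(ii) If $p\le\underline s$, then*
$$c\min\big\{R^{\zeta}n^{-\varrho(1)},1\big\}\le\phi_n(\Sigma_R)\le CR^{\zeta}n^{-\varrho(1)}.$$
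*In particular, in case (ii) no estimator is uniformly consistent on $\Sigma_\infty$.*

$1^0$. For fixed $R$, the lower bound of [11] cannot be improved in the tail zone, even by a logarithm, and no boundedness condition is needed for this. As $R$ grows, it improves by the factor $R^\zeta$. The function $\varrho$ is strictly decreasing, so saturation occurs at a strictly slower rate whenever $\min_jr_j>1$.

$2^0$. For finite $R$, the only inconsistent point of the tail zone is $p=1$. For $R=\infty$, inconsistency extends up to $p=\underline s$. For example, take $d=1$, Laplace noise, a Hölder class and $p=2$. If $\beta_1>2$, then
$$\phi_n(\Sigma_R)\asymp\min\Big\{\big(R^5n^{-\beta_1}\big)^{\frac1{2\beta_1+10}},\ n^{-\frac{\beta_1-2}{2\beta_1+6}}\Big\}.$$
If $\beta_1\le2$, uniform consistency is possible exactly when $R=o(n^{\beta_1/5})$. In this example $f=\mathfrak p_f-\mathfrak p_f''$, so the formula joins ordinary deconvolution to the estimation of a density derivative.

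$3^0$. Our estimator uses the parameters of the class. We do not treat adaptation, the dependence on $\vec L$, or the range $p\ge\bar s$.

**Linear and convolution-type estimators.** Introduce
$$\varrho_{\rm lin}=\frac{1-1/p}{1+\sum_j(q\mu_j+1)(1-1/r_j)/\beta_j}.$$
This is $\varrho(1)$ with each $2\mu_j$ replaced by $q\mu_j$.

**Theorem 2.** *Let $\alpha=1$, let Assumption 1 hold, and let $1<p\le2$. For every $\vec r$ and all large $n$,*
$$\min\big\{\phi_n^{\rm lin}(\Sigma_1),\ \phi_n^{\rm conv}(\Sigma_1)\big\}\ge c\,n^{-\varrho_{\rm lin}}.$$
*If $r_j\ge p$ for all $j$, a kernel estimator with nonrandom bandwidth attains this order.*

Suppose that $p<2$ and $r_j\ge p$ for all $j$. Then $p<\bar s$ and $q>2$. By Theorem 1, $\phi_n(\Sigma_1)\asymp n^{-\varrho(1)}$, and $\varrho(1)>\varrho_{\rm lin}$. Under Assumption 1, this proves both parts of the conjecture in [11, Section 4.2]. It also shows that a better global bandwidth rule cannot close the gap noted in [16].

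**Arbitrary noise.** For $0<\delta\le1$ let $h[\delta]=(\delta^{1/\beta_1},\dots,\delta^{1/\beta_d})$, and put
$$\Psi_n=\inf_{0<\delta\le1}\max\big\{\delta,\ n^{-1/q}\|M_{h[\delta]}\|_p\big\}.$$

**Theorem 3.** *Let $1<p\le2$ and $\vec r=(p,\dots,p)$. Let $\alpha\in[0,1]$ and $g\in\mathfrak P$ be such that $1-\alpha+\alpha\check g$ has no real zero. For all large $n$:*

*(i) $\phi_n(\Sigma_\infty)\asymp\Psi_n$, and a kernel estimator attains this order.*

*(ii) If also $\|M_h\|_1\le C\|M_h\|_p$ for $h\in(0,1]^d$, then $\phi_n^{\rm lin}(\Sigma_1)\asymp\Psi_n$.*

Part (i) needs no decay or smoothness condition on $\check g$. The next example shows that $\Psi_n$ is not determined by $|\check g|$.

**Proposition 1.** *Let $d=1$, $1<p<2$ and $g_0(x)=e^{-|x|}/2$. There is a density $g$ with $g_0/2\le g\le3g_0/2$, $|\check g|=\check g_0$ and $|\check g'|+|\check g''|\le C|\check g|$ such that, for $\alpha=1$,*
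$$\|M_h\|_1\le Ch^{-5/2},\qquad \|M_h\|_p\asymp h^{-5/2},\qquad 0<h\le1.$$

This $g$ satisfies Assumptions 1–3 and condition (4.3) of [11]. For $r_1=p$, the rates are $n^{-\beta_1/(q\beta_1+\gamma)}$ with the following values of $\gamma$.

| | $\phi_n(\Sigma_1)$ | $\phi_n^{\rm lin}(\Sigma_1)$ and $\phi_n(\Sigma_\infty)$ |
|---|---|---|
| Laplace noise $g_0$ | $5$ | $2q+1$ |
| Noise $g$ of Proposition 1 | $5$ | $5q/2$ |

The lower left entry follows from [11, Theorem 2] and Section 4.1 below, where the bound for finite $R$ uses only $|\check g|$. The example also shows that the estimate $\|M_h\|_p\le Ch^{1/p-1-\mu}$, used in [11, Section 4.2], needs more than the assumptions of that paper.

## 4. Attainability of the bounds

Let $\lambda$ be a Meyer wavelet [13]. It is a real Schwartz function with orthonormal integer translates and spectrum in $\{2\le|\xi|\le9\}$. Put $\Lambda^h(x)=\prod_j\lambda(x_j/h_j)$.

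**Lemma 1.** *Let $\alpha=1$ and let Assumption 1 hold. For $h\in(0,1]^d$ and $1\le s\le2$,*
$$\|M_h\|_s\le Ch^{-\mu}V_h^{1/s-1},\qquad \|\Lambda^h\star g\|_1\le Ch^{\mu}V_h.$$
*The first bound with $s=2$ does not require (2.1).*

**Lemma 2.** *If $f\in\mathbb N(\vec L)$, then $f-K_h\star f=\sum_jB_j$, where $\|B_j\|_{r_j}\le Ch_j^{\beta_j}$ and $\|B_j\|_1\le C\|f\|_1$.*

### 4.1. Upper bounds in Theorem 1

To a height $t>0$ and a volume $v>0$ we attach the bandwidth $h=h(t,v)$ given by $h_j=(tv^{1/r_j})^{1/\beta_j}$. It satisfies
$$h^\mu=t^av^b,\qquad h^{2\mu}V_h=t^{1/\beta}v^{1/\omega}.\tag{4.1}$$
Put $\epsilon=n^{-1/(1+1/\omega)}$ and $U(t)=\epsilon t^{-\bar s}$. Then
$$v=U(t)\quad\Longrightarrow\quad n\,t^2v\,h^{2\mu}V_h=1.\tag{4.2}$$
Let $t'=(\epsilon/R)^{1/(\bar s-1)}$ and $t''=\epsilon^{1/(\bar s-\underline s)}$. These solve $U(t')=R/t'$ (for finite $R$) and $U(t'')=(t'')^{-\underline s}$. A direct computation gives
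$$t'\,U(t')^{1/p}=R^\zeta n^{-\varrho(1)},\qquad t''\,U(t'')^{1/p}=n^{-\varrho(\underline s)}.\tag{4.3}$$

$1^0$. *Level sets.* Let $e$ be the difference of two members of $\Sigma_R$. Let $\nu(t)$ be the Lebesgue measure of $\{|e|>C_0t\}$, where $C_0$ is a large constant. Take $h=h(t,v)$.

If some $h_j>1$, then $\|e\|_{r_j}\le2L_jtv^{1/r_j}$, so $\nu(t)\le v$ by Markov's inequality. For $r_j=\infty$ the set is null.

If $h\in(0,1]^d$, Lemma 2 writes $e-K_h\star e$ as a sum of $d$ functions, the $j$th having $\mathbb L_{r_j}$-norm at most $Ctv^{1/r_j}$. Hence
$$\nu(t)\le dv+t^{-s}\|K_h\star e\|_s^s,\qquad s=1,2.\tag{4.4}$$

Take $v=t^{-(1+a)/(1+b)}$. In the second case, Lemma 1 and (4.1) give
$$t^{-1}\|K_h\star e\|_1\le2t^{-1}\|M_h\|_1\le Ct^{-1-a}v^{-b}=Cv.$$
So $\nu(t)\le Cv$ in both cases. Markov's inequality also gives $\nu(t)\le Ct^{-r_j}$ for finite $r_j$, and $\nu(t)\le CR/t$. Thus
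$$\nu(t)\le C\Gamma t^{-u}\ \text{ for all }t>0,\qquad\text{where }(\Gamma,u)=(R,1)\text{ or }(1,\underline s).\tag{4.5}$$

$2^0$. *The estimator.* Fix one of these pairs with $\Gamma<\infty$ and $u<p$. Let $t_0$ be $t'$ or $t''$ accordingly. For $l\in\mathbb Z$ put $t_l=2^lt_0$, $v_l=U(t_l)$ and $h_l=h(t_l,v_l)$. Let $\mathcal L=\{l\ge0:h_l\in(0,1]^d\}$ and $\eta=(\bar s-p)/2$. For $F\in\Sigma_R$ define
$$D^2(F)=\sum_{l\in\mathcal L}2^{-l\eta}\,\frac{\|\hat f_{h_l}-K_{h_l}\star F\|_2^2}{t_l^2v_l}.$$
By Lemma 1 and (4.2), $\|M_{h_l}\|_2^2\le Cnt_l^2v_l$. So the series converges, and $\mathbb E_fD^2(f)\le C$.

Choose $\hat f\in\Sigma_R$ with $D(\hat f)\le\inf_{\Sigma_R}D+1$. Since $D$ is a distance in a separable Hilbert space, the choice can be made measurably from a fixed countable set.

$3^0$. *The risk.* Let $e=\hat f-f$. For $l\in\mathcal L$, the triangle inequality gives
$$\|K_{h_l}\star e\|_2^2\le(2D(f)+1)^2\,2^{l\eta}t_l^2v_l.$$
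By step $1^0$, $\mathbb E_f\nu(t_l)\le C2^{l\eta}v_l$ for every $l\ge0$. For $l<0$, (4.5) gives $\nu(t_l)\le C2^{-lu}v_0$. Therefore
$$\mathbb E_f\|e\|_p^p\le C\sum_{l\in\mathbb Z}t_l^p\,\mathbb E_f\nu(t_l)\le Ct_0^pv_0\Big(\sum_{l<0}2^{l(p-u)}+\sum_{l\ge0}2^{-l\eta}\Big)\le Ct_0^pv_0.$$
With (4.3), this proves all the upper bounds of Theorem 1. ∎

### 4.2. Upper bounds in Theorems 2 and 3

For $1<p\le2$, the von Bahr–Esseen inequality [19], integrated over $\mathbb R^d$, gives
$$\big(\mathbb E_f\|\hat f_h-K_h\star f\|_p^p\big)^{1/p}\le Cn^{-1/q}\|M_h\|_p.\tag{4.6}$$
If $\vec r=(p,\dots,p)$, the bias at $h[\delta]$ is at most $C\delta$ by Lemma 2. This proves the upper bounds in Theorem 3.

For Theorem 2, choose
$$v=n^{q\varrho_{\rm lin}},\qquad h=h(1/v,v),\qquad\text{so that}\qquad h^{q\mu}V_h=v/n.\tag{4.7}$$
By Lemma 1, the right side of (4.6) is at most $Cv^{-1/q}$. If $r_j\ge p$, put $\theta_j=(1-1/p)/(1-1/r_j)$. For $f\in\Sigma_1$, Hölder's inequality gives
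$$\|B_j\|_p\le\|B_j\|_1^{1-\theta_j}\|B_j\|_{r_j}^{\theta_j}\le Cv^{-1/q}.$$
The risk is thus at most $Cv^{-1/q}=Cn^{-\varrho_{\rm lin}}$. ∎

## 5. Proof of the lower bounds in Theorems 1–2

### 5.1. Technical lemmas

The function
$$\tau(x)=\frac1{2\pi}\Big[\frac{1-\cos x}{x^2}+\frac{1+\cos x}{(x-\pi)^2}\Big]$$
is an average of two Fejér densities. Its spectrum lies in $[-1,1]$, and $\tau(x)\asymp(1+x^2)^{-1}$. Put $T_h(x)=V_h^{-1}\prod_j\tau(x_j/h_j)$, and write $T_N$ when $h=(N,\dots,N)$.

**Lemma 3.** *There are $N_0\ge1$ and $c_0>0$ such that $T_N\in\mathbb N(\vec 1)$ for $N\ge N_0$, and such that the following holds. Let $h\in(0,1]^d$, and let $F\in\mathbb L_1$ have spectrum in $\prod_j[-9/h_j,9/h_j]$. Then:*

*(1) $|F|\le C\,|F|\star T_h$;*

*(2) if $\|F\|_{r_j}\le c_0h_j^{\beta_j}$ for all $j$, then $f_0+F\in\mathbb N(\vec L)$ for every $f_0\in\mathbb N(\vec 1)$.*

*Proof.* We have $F=K_{h/9}\star F$ and $|K_{h/9}|\le CT_h$, which gives (1). Bernstein's inequality [15] gives
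$$\|\Delta^{k_j}_{u,j}F\|_{r_j}\le\min(2,9|u|/h_j)^{k_j}\|F\|_{r_j}\le9^{k_j}(|u|/h_j)^{\beta_j}\|F\|_{r_j}.$$
Since $L_j>1$, (2) follows. The same inequality at scale $N$, with $\|T_N\|_{r_j}\le1$, gives the claim about $T_N$. ∎

Let $d_H$ be the Hamming distance. The next statement is Assouad's lemma [18, Theorem 2.12], applied to the member of the family nearest to a given estimator.

**Lemma 4.** *Let $\{f_w:w\in\{\pm1\}^m\}\subset\Sigma$ satisfy $\|f_w-f_{w'}\|_p^p\ge\gamma\,d_H(w,w')$. Suppose that the laws of the sample are at total variation distance at most $3/4$ whenever $d_H(w,w')=1$. Then $\phi_n(\Sigma)\ge c(\gamma m)^{1/p}$.*

The following inequality is our main tool for linear estimators. It holds for every $\alpha$ and $g$.

**Lemma 5.** *Let $f_0,f_0+F\in\Sigma_1$ with $|F|\le f_0$. Let $\varphi\in\mathbb L_q$, and put $\Theta=\int\mathfrak p_F(u)\varphi(\cdot+u)\,du$. Then*
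$$\langle F,\varphi\rangle\le\phi_n^{\rm lin}(\Sigma_1)\,\big(2\|\varphi\|_q+n^{1/q}\|\Theta\|_q\big).$$

*Proof.* Let $\hat f=\sum_iH_i(Z_i)$ have finite maximal risk $\mathcal R$, and put $H=\sum_iH_i$. The summands of $\hat f$ are independent and their sum is integrable, so each is integrable. Hence $\|\int H\mathfrak p_f-f\|_p\le\mathcal R$ for all $f\in\Sigma_1$. Applying this to the translates by $y$ of $f_0$ and $f_0+F$, we get
$$\int\mathfrak p_F(u)\,\langle H(y+u),\varphi(\cdot-y)\rangle\,du\ge\langle F,\varphi\rangle-2\mathcal R\|\varphi\|_q.\tag{5.1}$$

Let $\mathbf y$ be uniform on $[-B,B]^d$, let $\mathbf u$ be independent of $\mathbf y$ with density $\mathfrak p_{f_0}$, and put $Z=\mathbf y+\mathbf u$. Then $Z$ has density $\mathfrak p_{f_B}$, where $f_B\in\Sigma_1$ is the convolution of $f_0$ with the law of $\mathbf y$. Define
$$\Theta_B(Z)=\mathbb E\Big[\frac{\mathfrak p_F}{\mathfrak p_{f_0}}(\mathbf u)\,\varphi(\cdot-\mathbf y)\ \Big|\ Z\Big].$$
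This random element of $\mathbb L_q$ has norm at most $\|\varphi\|_q$. It is centered because $\int F=0$.

The average of the left side of (5.1) over $\mathbf y$ is $\mathbb E\langle H(Z),\Theta_B(Z)\rangle$. By independence and centering, this equals
$$\mathbb E_{f_B}\Big\langle\hat f-f_B,\sum_i\Theta_B(Z_i)\Big\rangle\le\mathcal R\,\Big(\mathbb E\Big\|\sum_i\Theta_B(Z_i)\Big\|_q^q\Big)^{1/q}.$$

Now let $B\to\infty$ with $n$ fixed. Given $Z=z$, the vector $\mathbf u$ has the law $\mathfrak p_{f_0}$ conditioned on $z+[-B,B]^d$. This law tends to $\mathfrak p_{f_0}$ in total variation, uniformly over $|z|_\infty\le B-\sqrt B$. Hence $\|\Theta_B(Z)-\Theta(\cdot-Z)\|_q\to0$ in probability.

The mutual distances of the $Z_i$ tend to infinity in probability. By bounded convergence, the last expectation therefore tends to $n\|\Theta\|_q^q$. ∎

### 5.2. Construction of a finite set of functions

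Let $t>0$ and $v\ge N_0^d$ be such that $h=h(t,v)\in(0,1]^d$. Put $N=v^{1/d}$ and
$$\mathcal M=\{\mathbf m\in\mathbb Z^d:\ |m_j|h_j\le N\text{ for all }j\},\qquad \Lambda_{\mathbf m}=\Lambda^h(\cdot-\mathbf mh),$$
where $\mathbf mh=(m_jh_j)_j$. Then $v\le|\mathcal M|V_h\le3^dv$. The functions $\Lambda_{\mathbf m}$ are orthogonal, have zero integral, and satisfy $\|\Lambda_{\mathbf m}\|_2^2=V_h$. Interpolating between $s=1$ and $s=\infty$ gives
$$\Big\|\sum_{\mathbf m\in\mathcal S}\pm\Lambda_{\mathbf m}\Big\|_s\le C(|\mathcal S|V_h)^{1/s},\qquad\mathcal S\subset\mathcal M.\tag{5.2}$$

We adapt the base density to the noise. Let $\pi$ be the probability density proportional to $|\Lambda^h\star g|$. For $w\in\{\pm1\}^{\mathcal M}$ set
$$f_0=\tfrac12(T_N+T_N\star\pi),\qquad\varphi_w=\sum_{\mathbf m}w_{\mathbf m}\Lambda_{\mathbf m},\qquad F_w=\kappa t\varphi_w,\qquad f_w=f_0+F_w.$$
Here $\kappa>0$ is a small constant, and the constants $C$ below do not depend on it. By (5.2), $\|F_w\|_{r_j}\le C\kappa h_j^{\beta_j}$. Lemma 3 then gives $f_w\in\mathbb N(\vec L)$.

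In each coordinate, the sum $\sum_{|m|\le N/h_j}(1+(x/h_j-m)^2)^{-1}$ is bounded. For $|x|\ge2N$ it is at most $CN^2/x^2$. Consequently
$$\sum_{\mathbf m}V_hT_h(\cdot-\mathbf mh)\le CvT_N.$$
We have $|\Lambda^h|\le CV_hT_h$. By Lemmas 1 and 3(1), we also have $|\Lambda^h\star g|\le Ch^\mu V_h\,T_h\star\pi$.

Finally, $T_N\star g\ge cT_N$, because $T_N(x-y)\ge cT_N(x)$ for $y$ in a fixed cube of positive $g$-mass. Combining these facts, we obtain
$$\sum_{\mathbf m}|\Lambda_{\mathbf m}|\le Cvf_0,\qquad\sum_{\mathbf m}|\Lambda_{\mathbf m}\star g|\le Cvh^\mu\,[f_0\star g].\tag{5.3}$$

Since $\|f_w\|_1\le1+C\kappa tv$, we have two conclusions for small $\kappa$.

**(a)** If $tv\le1$, then $|F_w|\le f_0/2$ and $f_w\in\Sigma_1$.

**(b)** If $R\ge2$, $tv\le R$ and $tvh^\mu\le1$, then $|F_w\star g|\le[f_0\star g]/2$ and $f_w\in\Sigma_R$.

The factor $h^\mu$ in (b) is the source of the improvement over [11]. The perturbation may be much larger than $f_0$, as long as it is small after convolution.

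### 5.3. Proof of Theorem 1

By monotonicity in $R$, it suffices to treat $R=1$ and $R\ge2$. Take $t=\max(t',t'')$ and $v=U(t)$, so that $v=\min(R/t,t^{-\underline s})$. We have $t\le\epsilon^{1/(\bar s-1)}$ and $v\ge1/t$. Hence $t\to0$ and $v\to\infty$, uniformly in $R$.

By (4.1) and the definition of $\underline s$,
$$h_j^{\beta_j}\le t^{1-\underline s/r_j}\le1,\qquad tv\le R,\qquad tvh^\mu\le t^{1+a-\underline s(1+b)}\le1.$$
So (a) or (b) applies. In both cases $f_w\star g\ge[f_0\star g]/2$.

Suppose that $w$ and $w'$ differ only at $\mathbf m$. By (5.3), Lemma 1 and (4.2),
$$\chi^2(f_w\star g,\,f_{w'}\star g)\le8\kappa^2t^2\int\frac{(\Lambda_{\mathbf m}\star g)^2}{f_0\star g}\le C\kappa^2t^2\,vh^\mu\,\|\Lambda^h\star g\|_1\le\frac{C\kappa^2}n.$$
For small $\kappa$, Pinsker's inequality gives the total variation condition of Lemma 4.

Now let $w$ and $w'$ differ on a set $\mathcal S$. Pair $f_w-f_{w'}$ with $\sum_{\mathbf m\in\mathcal S}w_{\mathbf m}\Lambda_{\mathbf m}$, and use (5.2) with $s=q$. This gives $\|f_w-f_{w'}\|_p\ge c\kappa t(|\mathcal S|V_h)^{1/p}$.

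Lemma 4 now yields $\phi_n(\Sigma_R)\ge ct\,U(t)^{1/p}$. Since $p<\bar s$, the function $t\mapsto tU(t)^{1/p}$ is decreasing. By (4.3),
$$\phi_n(\Sigma_R)\ge c\min\{R^\zeta n^{-\varrho(1)},\,n^{-\varrho(\underline s)}\}.$$
This proves (i). It also proves (ii), where $\varrho(\underline s)\le0$. ∎

### 5.4. Proof of Theorem 2

Take $v$ and $h$ from (4.7), and $t=1/v$, so that (a) applies. We must show that both risks are at least $cv^{-1/q}$.

$1^0$. *Choice of signs.* Let $\Theta_w=\int[F_w\star g](u)\varphi_w(\cdot+u)\,du$. By Lemma 1 and (5.2),
$$\|\Theta_w\|_\infty\le\|F_w\star g\|_1\|\varphi_w\|_\infty\le Ch^\mu.$$
Next, $|\check\Theta_w|=\kappa v^{-1}|\check g||\check\varphi_w|^2$. For independent symmetric signs, $\mathbf E|\check\varphi_w|^4\le3|\mathcal M|^2|\check\Lambda^h|^4$. The function $\check\Lambda^h$ is bounded by $CV_h$. Its support has measure at most $C/V_h$, and $|\check g|\le Ch^\mu$ there. Plancherel's theorem gives
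$$\mathbf E\|\Theta_w\|_2^2\le Cv^{-2}h^{2\mu}|\mathcal M|^2V_h^3\le Ch^{2\mu}V_h.$$
Fix $w$ for which this bound holds, and drop the subscript. Since $q\ge2$, we have $\|\Theta\|_q^q\le\|\Theta\|_\infty^{q-2}\|\Theta\|_2^2$. Thus
$$\langle F,\varphi\rangle\ge\kappa,\qquad\|\varphi\|_q^q\le Cv,\qquad\|\Theta\|_q^q\le Ch^{q\mu}V_h=Cv/n.\tag{5.4}$$
Lemma 5 gives $\phi_n^{\rm lin}(\Sigma_1)\ge cv^{-1/q}$.

$2^0$. *Convolution-type estimators.* Let $\hat f$ be such an estimator, with maximal risk $\mathcal R$. Take $f_B$ as in the proof of Lemma 5, and put
$$f=\tfrac12(f_0+F)+\tfrac12f_B\in\Sigma_1,\qquad S=\frac1n\sum_i\varphi(\cdot+Z_i).$$
The spectra of $f_0$ and $f_B$ are disjoint from that of $\varphi$. Hence $\langle f,\varphi\rangle\ge\kappa/2$ and $\mathbb E_fS=\Theta/2$. The Marcinkiewicz–Zygmund inequality and (5.4) give
$$\mathbb E_f\|S\|_q^q\le C\|\Theta\|_q^q+Cn^{-q/2}\|\varphi\|_q^q\le Cv/n.\tag{5.5}$$
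Moreover, $\langle\hat f,\varphi\rangle=\langle\hat M,S\rangle$. So, for every realization of the data,
$$\kappa/2\le\|\hat f-f\|_p\|\varphi\|_q+\|\hat M\|_p\|S\|_q.\tag{5.6}$$

It remains to control $\|\hat M\|_p$, which we do using the isolated observations. Choose $\rho$ so that the supremum in (2.2) is at most $1/(10n)$. Let $I$ index the observations drawn from the component $f_B\star g$, and put $E=\bigcup_{i\in I}(Z_i+[-\rho,\rho]^d)$.

Let $\mathcal G$ be the event that $|I|\ge n/4$ and that $|Z_i-Z_j|_\infty>2\rho$ for all $i\in I$ and $j\ne i$. For large $n$, and then large $B$, we have $\mathbb P_f(\mathcal G)\ge1/2$.

Split $\hat M$ into its parts inside and outside $[-\rho,\rho]^d$. On $\mathcal G$ this gives
$$\|\hat f1_E\|_p\ge\Big(\frac9{10}\cdot\frac{|I|^{1/p}}n-\frac1{10n}\Big)\|\hat M\|_p\ge\frac18n^{-1/q}\|\hat M\|_p.$$
Thus $\|\hat M\|_p\le8n^{1/q}(\|\hat f-f\|_p+\|f1_E\|_p)$ on $\mathcal G$.

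As $B\to\infty$, we have $\|f_B\|_p\to0$, and $E$ leaves every compact set in probability. Hence $\mathbb E_f\|f1_E\|_p^p\to0$. Integrate (5.6) over $\mathcal G$, apply Hölder's inequality with (5.5), and let $B\to\infty$. We obtain $\kappa/4\le Cv^{1/q}\mathcal R$, as required. ∎

## 6. Proof of Theorem 3 and Proposition 1

### 6.1. Lower bounds in Theorem 3

Since $\Psi_n\to0$, we may take $\delta=\Psi_n/2\le1$ and $h=h[\delta]$. The definition of $\Psi_n$ gives
$$\|M_h\|_p\ge2\delta n^{1/q}.\tag{6.1}$$

*Part (i).* Choose $C_1$ with $|K_h|\le C_1T_h$. Then $P_0=T_h$ and $P_1=(K_h+C_1T_h)/(1+C_1)$ are probability densities, and $K_h=(1+C_1)P_1-C_1P_0$.

By Wiener's lemma, $P_i=\mathfrak p_{Q_i}$ for some $Q_i\in\mathbb L_1$ with spectrum in $\prod_j[-2/h_j,2/h_j]$. One of these two functions, denoted $Q$, satisfies $\|Q\|_p\ge\|M_h\|_p/(1+2C_1)$.

Put $\eta=\kappa\delta n^{1/q}/\|Q\|_p$. By (6.1), $\eta\le1$ for small $\kappa$. Take $2n$ points $y_{i,\pm1}$ and define
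$$f_w=(1-\eta)T_{N_0}+\frac\eta n\sum_{i=1}^nQ(\cdot-y_{i,w_i}),\qquad w\in\{\pm1\}^n.$$
Each $\mathfrak p_{f_w}$ is a density. If the points are far enough apart, the second term of $f_w$ has $\mathbb L_p$-norm at most $2\kappa\delta$, and
$$\|f_w-f_{w'}\|_p^p\ge n^{-1}(\kappa\delta)^p\,d_H(w,w').$$
Lemma 3(2) gives $f_w\in\Sigma_\infty$.

Changing one sign changes $\mathfrak p_{f_w}$ by at most $1/n$ in total variation. It therefore changes the law of the sample by at most $1-(1-1/n)^n\le3/4$. Lemma 4 yields $\phi_n(\Sigma_\infty)\ge c\delta$.

*Part (ii).* Put $F=\kappa\delta\,[M_h-M_h(\cdot-y)]/\|M_h\|_p$, with $y$ so large that $\|F\|_p\ge\kappa\delta$. The hypothesis gives $\|F\|_1+\|F\|_p\le C\kappa\delta$.

By Lemma 3(1), $G=C|F|\star T_h$ dominates $|F|$. For small $\kappa$, Lemma 3(2) shows that
$$f_0=G+(1-\|G\|_1)T_{N_0}\qquad\text{and}\qquad f_0+F$$
both belong to $\Sigma_1$. Since $\mathfrak p_{M_h}=K_h$, (6.1) gives $\|\mathfrak p_F\|_1\le Cn^{-1/q}$.

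Apply Lemma 5 with $\|\varphi\|_q=1$ and $\langle F,\varphi\rangle=\|F\|_p$. Then $\|\Theta\|_q\le Cn^{-1/q}$, and so $\phi_n^{\rm lin}(\Sigma_1)\ge c\delta$. ∎

### 6.2. Proof of Proposition 1

The Rudin–Shapiro signs $(\epsilon_k)_{k\ge1}$ satisfy $|\sum_{k=1}^N\epsilon_ke^{ikx}|\le5\sqrt N$ for all $N$ and $x$ [17]. Put $\epsilon_0=0$ and $\epsilon_{-k}=-\epsilon_k$. Let $\chi$ be a real, even, smooth function supported in $[-1,1]$, with $\int\chi=1$. Define
$$m(\xi)=\sum_{k\in\mathbb Z}\epsilon_k\check\chi(\xi-\ell k),\qquad\check g(\xi)=\frac{e^{i\eta m(\xi)}}{1+\xi^2}.$$
Take $\ell\ge1$ so large that $|m|\ge1/2$ on an interval of fixed length around each $\ell k$, $k\neq0$. The function $m$ is entire, bounded on $\{|\operatorname{Im}\xi|\le2\}$, and real and odd on $\mathbb R$. Hence $g$ is real, $\check g(0)=1$, and the stated bounds on $\check g'$ and $\check g''$ hold.

In the inversion integral for $g-g_0$, move the contour to $\operatorname{Im}\xi=2\operatorname{sgn}x$. The numerator $e^{i\eta m}-1$ is $O(\eta)$ throughout the strip, and only the pole $i\operatorname{sgn}x$ is crossed. Thus $|g(x)-g_0(x)|\le C\eta e^{-|x|}$. Fix $\eta>0$ so small that $|g-g_0|\le g_0/2$ and $\eta\|m\|_\infty\le1$.

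For $1\le s\le2$, Hölder's inequality and Plancherel's theorem give
$$\|M_h\|_s\le C(\|\check M_h\|_2+\|\check M_h'\|_2)\le Ch^{-5/2}.$$

For the reverse bound, let $\varphi(x)=\chi(x)\sum_{|k|\le4/h}\epsilon_ke^{i\ell kx}$. Then $\|\varphi\|_q\le Ch^{-1/2}$. Also, $\check\varphi$ is real, and $|\check\varphi-m|\le Ch$ on $[-2/h,2/h]$. Take imaginary parts and use $m\sin(\eta m)\ge\eta m^2/2$. For small $h$ this gives
$$\Big|\int\check M_h\check\varphi\Big|\ge\int\check{\mathcal K}(h\xi)(1+\xi^2)\,m\sin(\eta m)\,d\xi-Ch^{-2}\ge ch^{-3}.$$
By duality, $\|M_h\|_p\ge ch^{-5/2}$ for small $h$. For the remaining $h\le1$, use $\|M_h\|_p\ge\|K_h\|_p$. ∎

## Appendix

### A.1. Proof of Lemma 1

The bound on $\|M_h\|_2$ follows from Plancherel's theorem. By interpolation, it suffices to prove the two $\mathbb L_1$-bounds. The Cauchy–Schwarz inequality with weight $\prod_j(1+x_j^2)$ gives $\|G\|_1\le C\sum_J\|\mathfrak D^J\check G\|_2$.

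Let $\sigma\in(0,1]^d$ and $\chi=\bigotimes_j\chi_j$. Here the $\chi_j$ come from a fixed finite list of smooth compactly supported functions, and $\chi_j$ vanishes near $0$ unless $\sigma_j=1$. On the support of $\chi$ we have $1+|\xi_j|/\sigma_j\asymp1/\sigma_j$.

By Assumption 1, all the derivatives $\mathfrak D^J$ of $\chi(\xi)\check g(\xi/\sigma)^{\pm1}$ are then bounded by $C\sigma^{\pm\mu}$. Rescaling the frequency preserves the $\mathbb L_1$-norm of the inverse transform $\mathcal F^{-1}$. Hence
$$\big\|\mathcal F^{-1}[\chi(\sigma\,\cdot)\,\check g^{\pm1}]\big\|_1\le C\sigma^{\pm\mu}.\tag{A.1}$$
Taking $\chi_j=\check\lambda$ and $\sigma=h$ gives the bound on $\Lambda^h\star g$.

Next, choose integers $n_j$ with $h_j/4<2^{-n_j}\le h_j/2$. On the support of $\check K_h$,
$$1=\prod_j\Big(\check{\mathcal K}(\xi_j)+\sum_{l=1}^{n_j}\big[\check{\mathcal K}(2^{-l}\xi_j)-\check{\mathcal K}(2^{1-l}\xi_j)\big]\Big).$$
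Expand the product and apply (A.1) to each term. Since $\mu_j>0$,
$$\|M_h\|_1\le C\|K_h\|_1\prod_j\sum_{l=0}^{n_j}2^{l\mu_j}\le Ch^{-\mu}.\qquad∎$$

### A.2. Proof of Lemma 2

This is the usual Jackson estimate [15]. Let $A_{j,s}$ denote convolution in the $j$th variable with $\mathcal K_s=s^{-1}\mathcal K(\cdot/s)$. Put
$$B_j=A_{1,h_1}\cdots A_{j-1,h_{j-1}}(I-A_{j,h_j})f.$$
These functions sum to $f-K_h\star f$, and $\|B_j\|_1\le C\|f\|_1$. With $k=k_j$, let
$$D_j=(-1)^k\int\Delta^k_{u,j}f\ \mathcal K_{2h_j}(u)\,du=f+\sum_{l=1}^k(-1)^l\binom klA_{j,2lh_j}f.$$
Then $\|D_j\|_{r_j}\le Ch_j^{\beta_j}$. For $l\ge1$ we have $A_{j,h_j}A_{j,2lh_j}=A_{j,2lh_j}$. Hence $(I-A_{j,h_j})f=(I-A_{j,h_j})D_j$, and the bound on $\|B_j\|_{r_j}$ follows. ∎

## References

[1] Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* **47** 119–137.

[2] Comte, F. and Lacour, C. (2013). Anisotropic adaptive kernel deconvolution. *Ann. Inst. Henri Poincaré Probab. Stat.* **49** 569–609.

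[3] Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

[4] Donoho, D.L., Liu, R.C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

[5] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

[6] Fan, J. and Koo, J.-Y. (2002). Wavelet deconvolution. *IEEE Trans. Inform. Theory* **48** 734–747.

[7] Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159** 479–543.

[8] Hasminskii, R. and Ibragimov, I. (1990). On density estimation in the view of Kolmogorov's ideas in approximation theory. *Ann. Statist.* **18** 999–1010.

[9] Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. *Bernoulli* **10** 187–220.

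[10] Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* **121** 137–170.

[11] Lepski, O.V. and Willer, T. (2017). Lower bounds in the convolution structure density model. *Bernoulli* **23** 884–926.

[12] Lepski, O.V. and Willer, T. (2019). Oracle inequalities and adaptive estimation in the convolution structure density model. *Ann. Statist.* **47** 233–287. See also arXiv:1704.04418 and arXiv:1704.04420.

[13] Meyer, Y. (1992). *Wavelets and Operators*. Cambridge: Cambridge Univ. Press.

[14] Nemirovskii, A.S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* **23** 1–11.

[15] Nikol'skii, S.M. (1975). *Approximation of Functions of Several Variables and Imbedding Theorems*. Berlin: Springer.

[16] Rebelles, G. (2016). Structural adaptive deconvolution under $\mathbb L_p$-losses. *Math. Methods Statist.* **25** 26–53. arXiv:1504.06246.

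[17] Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* **10** 855–859.

[18] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

[19] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.
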